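# The Critical Norm of Newton's Method for Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence theorems for Newton's method in optimal control require an initial control close to the solution in $L^\infty$ or, for special structures, in $L^2$. This paper determines how much weaker the norm can be. For a problem with analytic data, an index $\kappa$ is defined as the position of the first matrix in the Legendre–Goh–Kelley sequence that depends on the control. Under second-order coercivity, Newton's method is shown to converge locally quadratically in the Hölder norm of negative order $-\theta$ when $\theta<\kappa/2$, and also when $\theta=\kappa/2$ with $\kappa$ even. For every other $\theta$, the Newton map is discontinuous at the solution, possibly after an arbitrarily small linear perturbation of the cost. For a state of dimension $n$, it is further shown that $\kappa\le 2n$ unless the cost functional is that of a linear-quadratic problem with a nonlinear terminal cost.

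**Keywords.** nonlinear optimal control problems, Newton's method, negative Hölder norms, Goh transformation, generalized Legendre–Clebsch matrices

**Mathematics Subject Classification (2020).** 49M15, 49K15, 65K10, 93B27

## 1. Introduction

Let $T>0$. A control $u:[0,T]\to\mathbb R^m$ determines a state $x:[0,T]\to\mathbb R^n$ through

$$\dot x(t)=b(t,x(t),u(t)),\qquad x(0)=x_0, \tag{1.1}$$

and has the cost

$$J(u)=\int_0^T f(t,x(t),u(t))\,dt+g(x(T)). \tag{1.2}$$

Newton's method for minimizing $J$ is the iteration

$$u^{\nu+1}=u^\nu-J''(u^\nu)^{-1}J'(u^\nu). \tag{1.3}$$

Let $\bar u$ be a minimizer at which $J''$ is coercive on $L^2$. Feng and Zhang [9] prove that (1.3) converges locally quadratically to $\bar u$ in $L^\infty$. They prove the same in $L^2$ when $b_{uu}$ and $f_{uu}$ do not depend on $u$.

One might regard $L^2$ as the natural limit, since $J''(\bar u)$ is unbounded in every strictly weaker norm. However, Newton's method is exact on quadratic functionals, so only the nonquadratic part of $J$ needs to be controlled. This leads to the following question.

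> *How weak can the norm be in which Newton's method converges locally quadratically? In particular, how large may an initial error of frequency $\omega$ be?*

We answer it on the scale of negative Hölder norms. Although the problem is regular, the answer is expressed through matrices from the theory of singular controls.

### 1.1. Related work

Alt and Malanowski [5] established local quadratic convergence of Lagrange–Newton methods in the maximum norm. Results in $L^2$ for problems with a quadratic control cost are due to Alt [4] and, in a framework covering partial differential equations, to Casas and Mateos [8]. The closest results for (1.3) are [9, Theorems 5.4 and 5.5]. We know of no earlier convergence theorem for coercive problems in a norm of negative order, nor of a determination of the critical order.

The matrices used below originate in the necessary conditions of Goh [12] and of Kelley, Kopp and Moyer [13]. At a fixed extremal, they govern the spectral asymptotics of the second variation; see Agrachev [1] and Baranzini [6]. In controllability theory, Beauchard and Marbach [7] showed that the first obstructing quadratic bracket selects a negative Sobolev norm. For Newton's method, what matters is the first matrix that varies with the control, whether or not the earlier ones vanish.

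Several tools are taken from earlier work.

- We use chronological calculus and the Goh transformation as in [3]. Extensions of systems with commuting vector fields to distributional inputs go back to Sussmann [17] and Sarychev [16], among others.
- Discarding vector fields that the output cannot detect is an idea from realization theory [10].
- Lemma 2.4 is a variant of known bounds for Young differential equations [11, 15].
- The generation of brackets by fast oscillations is classical [14].
- Lemma 4.1 uses the isotropy of Goh subspaces, as in [2].

### 1.2. Main results

We attach to each smooth control explicit matrix functions $G_0=H_{uu},G_1,G_2,\dots$, and let $\kappa$ be the first index for which $G_\kappa$ depends on the control. Put

$$E_k=\begin{cases}[0,k/2],&k\text{ even},\\ [0,k/2),&k\text{ odd},\\ [0,\infty),&k=\infty.\end{cases} \tag{1.4}$$

First, for every $\theta\in E_\kappa$, Newton's method converges from a ball of the negative Hölder norm $\|\cdot\|_{-\theta}$, and

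$$\|u^{\nu+1}-\bar u\|_\infty\le C\|u^\nu-\bar u\|_{-\theta}^2$$

(Theorem 5.2). Initial errors of frequency $\omega$ and amplitude $c\,\omega^{\kappa/2}$ are admissible.

Second, this range is exact, including its endpoint. For $\theta\notin E_\kappa$, the Newton map is not even continuous at the solution (Theorem 5.5). This statement needs a genericity condition, which can always be achieved by an arbitrarily small linear perturbation of the cost. Example 5.10 shows that the condition cannot be omitted.

Finally, either $\kappa\le2n$, or $\kappa=\infty$ and $J$ is a quadratic functional plus a function of the linearized terminal state (Theorem 4.2). Apart from this last case, the critical exponent is therefore one of $0,\frac12,1,\dots,n$.

In contrast with [9], we assume analytic data and do not compute the constants. No global bounds on derivatives, control-affine structure or controllability are assumed.

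### 1.3. Organization of the paper

Section 2 fixes the norms and assumptions. Section 3 defines $\kappa$ and bounds $J'''$ in weak norms. Section 4 restricts the possible values of $\kappa$. Section 5 contains the convergence theorem, its converse and examples.

## 2. Notation and preliminaries

### 2.1. Notation

▷ *Function spaces.* We write $L^\beta=L^\beta(0,T;\mathbb R^m)$, with norm $\|\cdot\|_\beta$, and $\mathbb L(L^\beta)$ for its bounded operators. The same symbols are used for the complexified spaces. The pairing $\langle v,w\rangle=\int_0^Tv^\top w\,dt$ is always bilinear. *Smooth* means $C^\infty$ on $[0,T]$.

▷ *Negative Hölder norms.* Let $(Iv)(t)=\int_0^tv(s)\,ds$. For $v\in L^\infty$, $\theta\ge0$ and $q=\lceil\theta\rceil$, set

$$\|v\|_{-\theta}=\|I^qv\|_{C^{q-\theta}}+\sum_{a=1}^q|I^av(T)|. \tag{2.1}$$

Here $C^0$ carries the supremum norm, so $\theta=0$ gives $\|v\|_\infty$. These norms become weaker as $\theta$ increases.

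▷ *Auxiliary norms.* For a Lipschitz path $P:[0,T]\to\mathbb C^m$ with $P(0)=0$, let $[P]$ be the infimum of $(\sum_l c_l^2)^{1/2}$ over all finite decompositions into Lipschitz paths

$$P=\sum_{l=0}^NP_l,\qquad P_l(0)=0,\quad\|P_l\|_\infty\le2^{-l}c_l,\quad\|\dot P_l\|_1\le2^lc_l. \tag{2.2}$$

This is a norm, and $\|P\|_\infty\le2[P]$. For integers $r\ge0$, define

$$\|v\|_{(2r)}=\|v\|_{-r},\qquad\|v\|_{(2r+1)}=[I^{r+1}v]+\sum_{a=1}^r|I^av(T)|.$$

▷ *Vector fields.* Vector fields act on functions as derivations, and $(\operatorname{ad}X)Y=[X,Y]=XY-YX$. The operator $e^X$ is composition with the time-one flow $\exp X$, and $e^{\operatorname{ad}X}Y=e^XYe^{-X}$.

### 2.2. Preliminaries

**Assumption 2.1.** The maps $b,f$ are real analytic near $[0,T]\times\mathbb R^n\times\mathbb R^m$, and $g$ is real analytic on $\mathbb R^n$. For each $u\in L^\infty$, equation (1.1) has a solution on $[0,T]$.

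Let $H=b^\top p+f$, and let the adjoint solve $\dot p=-H_x$, $p(T)=g_x(x(T))$. With derivatives evaluated along $(x,u,p)$,

$$J'(u)=H_u,\qquad J''(u)v=H_{uu}v+H_{ux}y+b_u^\top\psi, \tag{2.3}$$

where

$$\begin{aligned}\dot y&=b_xy+b_uv,&y(0)&=0,\\ \dot\psi&=-b_x^\top\psi-H_{xx}y-H_{xu}v,&\psi(T)&=g_{xx}(x(T))y(T).\end{aligned} \tag{2.4}$$

See [9, Proposition 3.3 and Theorem 3.6]. For bounded controls, the global bounds assumed there can be arranged by a cutoff.

Solutions of analytic differential equations depend holomorphically on parameters. Hence $J$, $J'\in L^\infty$ and $J''\in\mathbb L(L^2)\cap\mathbb L(L^\infty)$ extend holomorphically to a complex $L^\infty$-ball around each real control. In particular, $\lambda\mapsto J(u+\lambda v)$ is analytic on $\mathbb R$. We write $J'''(u)[v]$ for the derivative of $J''$ in the direction $v$.

**Assumption 2.2.** The control $\bar u$ is continuous, $J'(\bar u)=0$, and there is $\alpha>0$ such that $\langle J''(\bar u)v,v\rangle\ge\alpha\|v\|_2^2$ for all real $v\in L^2$.

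Both assumptions are in force throughout. They imply the Legendre condition $H_{uu}\ge\alpha\,\mathrm{Id}$ along $\bar u$ [9, Proposition 4.5], which has two consequences.

First, the equation $H_u=0$ can be solved locally and analytically for $u$. The corresponding state and adjoint therefore solve an analytic differential equation, and $\bar u$ is analytic on $[0,T]$.

Second, $J''(\bar u)$ is invertible on $L^\infty$. Indeed, if $J''(\bar u)v=w\in L^\infty$, then $\|v\|_2\le\|w\|_2/\alpha$. This bounds $y$ and $\psi$ uniformly, and (2.3) gives $\|v\|_\infty\le C\|w\|_\infty$.

**Lemma 2.3.** *Let $k\ge0$ be an integer.*

(i) *We have $[P]\le2(\|P\|_\infty\|\dot P\|_1)^{1/2}$.*

(ii) *If $k\ge1$, then $\|v\|_{(k)}\le C\|v\|_1$.*

(iii) *If $\theta\in E_k$, then $\|v\|_{(k)}\le C\|v\|_{-\theta}$.*

*Proof.* For (i), use a single term in (2.2), at the level $l\ge0$ with $2^l\le(\|\dot P\|_1/\|P\|_\infty)^{1/2}<2^{l+1}$. Assertion (ii) follows from (i) and the definitions.

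For (iii), it suffices to show $[P]\le C\|P\|_{C^\gamma}$ when $\frac12<\gamma<1$. Let $P^{(l)}$ be the piecewise linear interpolant of $P$ on $4^l$ equal intervals. Take $P_0=P^{(0)}$, $P_l=P^{(l)}-P^{(l-1)}$ for $0<l<N$, and $P_N=P-P^{(N-1)}$. Then (2.2) holds with $c_l=C2^{(1-2\gamma)l}\|P\|_{C^\gamma}$, after adding $2^{1-N}\|\dot P\|_1$ to $c_N$. Let $N\to\infty$. ∎

**Lemma 2.4.** *Let $Y:[0,T]\times\mathbb C^d\to\mathbb C^{d\times m}$ be $C^1$ in the real sense, and bounded together with its first derivatives. If $[P]\le1$, the solution of $\dot\eta=Y(t,\eta)\dot P$, $\eta(0)=0$, satisfies $\|\eta\|_\infty\le C[P]$.*

*Proof.* Take a decomposition (2.2) with $c=(\sum c_l^2)^{1/2}\le2$, and put $P_{\le l}=\sum_{j\le l}P_j$. Define, by descending recursion,

$$\eta_N=\eta,\qquad\eta_{l-1}=\eta_l-Y(t,\eta_l)P_l,\qquad\rho_l=\dot\eta_l-Y(t,\eta_l)\dot P_{\le l}.$$

Then $\rho_N=0$ and

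$$\rho_{l-1}=\rho_l+\bigl(Y(t,\eta_l)-Y(t,\eta_{l-1})\bigr)\dot P_{\le l-1}-\Bigl(\frac d{dt}Y(t,\eta_l)\Bigr)P_l.$$

Since $|\dot\eta_l|\le C|\dot P_{\le l}|+|\rho_l|$, it follows that

$$\|\rho_{l-1}\|_1\le(1+C2^{-l}c_l)\|\rho_l\|_1+C2^{-l}c_l\Bigl(1+\sum_{j\le l}2^jc_j\Bigr).$$

We have $\sum_l2^{-l}c_l\le2c$ and $\sum_l\sum_{j\le l}2^{j-l}c_jc_l\le2c^2$. Hence $\|\rho_{-1}\|_1\le Cc$. Finally, $\dot\eta_{-1}=\rho_{-1}$, $\eta_{-1}(0)=0$ and $\|\eta-\eta_{-1}\|_\infty\le Cc$. ∎

## 3. High-frequency analysis of the cost functional

This section identifies weak norms in which the nonquadratic part

$$\mathcal R(v)=J(\bar u+v)-J(\bar u)-\tfrac12\langle J''(\bar u)v,v\rangle \tag{3.1}$$

is smooth.

### 3.1. The Legendre matrices and the index

Along a smooth control $u$, set

$$\mathcal M=\begin{pmatrix}b_x&0\\-H_{xx}&-b_x^\top\end{pmatrix},\quad\mathcal B=\begin{pmatrix}b_u\\-H_{xu}\end{pmatrix},\quad\mathcal C_0=\begin{pmatrix}H_{ux}&b_u^\top\end{pmatrix},\quad\mathcal C_{j+1}=\dot{\mathcal C}_j+\mathcal C_j\mathcal M.$$

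Define the $m\times m$ matrices

$$G_0(t;u)=H_{uu},\qquad G_j(t;u)=\mathcal C_{j-1}\mathcal B\quad(j\ge1). \tag{3.2}$$

Thus $G_1=H_{ux}b_u-b_u^\top H_{xu}$ is Goh's matrix. Each $G_j$ is an analytic function of $t$, $x(t)$, $p(t)$ and finitely many derivatives of $u$ at $t$.

**Lemma 3.1.** *For smooth $u$, there are smooth kernels $K,K_0$ on $[0,T]^2$ such that*

$$(J''(u)v)(t)=G_0(t;u)v(t)+\int_0^tK(t,s)v(s)\,ds+\int_0^TK_0(t,s)v(s)\,ds,$$

*and $\partial_t^{j-1}K(t,s)|_{t=s}=G_j(s;u)$ for $j\ge1$. In other words, $G_j$ is the jump across the diagonal of the $(j-1)$st $t$-derivative of the full kernel.*

*Proof.* Let $\Sigma(t,s)$ be the transition matrix of $\mathcal M$. By (2.4),

$$\binom{y(t)}{\psi(t)}=\Sigma(t,0)\binom0{\psi(0)}+\int_0^t\Sigma(t,s)\mathcal B(s)v(s)\,ds.$$

Solving first for $y$ and then for $\psi$ shows that $\psi(0)$ is the integral of $v$ against a smooth matrix function. Take $K=\mathcal C_0(t)\Sigma(t,s)\mathcal B(s)$ and use $\partial_t(\mathcal C_j\Sigma)=\mathcal C_{j+1}\Sigma$. ∎

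**Definition 3.2.** The *index* $\kappa$ is the least $j\ge0$ for which the function $G_j(\cdot\,;u)$ is not the same for all smooth $u$. If there is no such $j$, then $\kappa=\infty$. When $\kappa<\infty$, a smooth control $u$ is *generic* if

$$\partial_\tau G_\kappa(\cdot\,;u+\tau\phi)|_{\tau=0}\not\equiv0\quad\text{for some smooth }\phi.$$

The index does not depend on $\bar u$.

**Lemma 3.3.** *If $\kappa<\infty$, the generic controls form an open dense subset of $C^\infty([0,T];\mathbb R^m)$.*

*Proof.* Openness follows from continuity. Given $u$, choose $t$ and $\phi$ with $G_\kappa(t;u+\phi)\ne G_\kappa(t;u)$. The map $\tau\mapsto G_\kappa(t;u+\tau\phi)$ is analytic and nonconstant on $\mathbb R$. Its derivative is therefore nonzero for all small $\tau\ne0$. ∎

For real $\chi\in C_c^\infty(0,T)$, $\zeta\in\mathbb C^m$ and $\omega\ge1$, consider the oscillations

$$w_\omega(t)=\omega^{\kappa/2}\operatorname{Re}\bigl(\chi(t)e^{\mathrm i\omega t}\zeta\bigr). \tag{3.3}$$

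**Lemma 3.4.** *Let $\kappa<\infty$, let $u$ be smooth, and put $\Delta_u=J''(u)-J''(\bar u)$. The matrix $D_u(t)=\mathrm i^{-\kappa}(G_\kappa(t;u)-G_\kappa(t;\bar u))$ is Hermitian. As $\omega\to\infty$,*

$$\|\Delta_uw_\omega\|_\infty=O(\omega^{-\kappa/2}),\qquad\langle\Delta_uw_\omega,w_\omega\rangle\to\Gamma(u):=\frac12\int_0^T\chi^2\,\zeta^*D_u\zeta\,dt. \tag{3.4}$$

*Moreover, for each integer $a\ge0$,*

$$\|I^aw_\omega\|_\infty=O(\omega^{\kappa/2-a}),\qquad I^aw_\omega(T)=O(\omega^{-1}). \tag{3.5}$$

*Proof.* Put $e=\chi e^{\mathrm i\omega t}\zeta$. Smooth kernels map $e$ to $O(\omega^{-N})$ for every $N$.

If $\kappa\ge1$, then $\Delta_u$ has no multiplication part. By Lemma 3.1, its Volterra kernel is $(t-s)^{\kappa-1}\tilde K(t,s)/(\kappa-1)!$, where $\tilde K$ is smooth and $\tilde K(t,t)=\mathrm i^\kappa D_u(t)$. Integrating by parts $\kappa+1$ times gives, uniformly in $t$,

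$$\Delta_ue=\omega^{-\kappa}D_ue+O(\omega^{-\kappa-1}).$$

For $\kappa=0$, one integration by parts gives the same formula.

The operator $\Delta_u$ is real and symmetric, so $\int e^*\Delta_ue\,dt$ is real. Since $\chi$ and $\zeta$ are arbitrary, $D_u$ is Hermitian. Taking real parts yields (3.4).

The same integration by parts for the kernel $(t-s)^{a-1}/(a-1)!$ gives the first bound in (3.5). The second follows from the rapid decay of Fourier transforms of test functions. ∎

### 3.2. Inert vector fields

We now translate the condition $\kappa\ge k$ into commutation relations.

Add the running cost as a state $x^0$, and write $F=(b,f)$. Let $\Pi_t(\xi)$ be the solution at time $t$ of this extended system, with control $\bar u$ and initial value $(x_0,0)+\xi$. For $\xi$ in a small ball $\mathbb B\subset\mathbb R^{n+1}$ centered at $0$, and for small $z\in\mathbb R^m$, define

$$V(t,z)(\xi)=D\Pi_t(\xi)^{-1}\bigl[F(t,\Pi_t\xi,\bar u(t)+z)-F(t,\Pi_t\xi,\bar u(t))\bigr],\qquad\varphi=(g+x^0)\circ\Pi_T.$$

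These maps are analytic in all variables. Both $V$ and $\varphi-\xi^0$ are independent of the cost coordinate $\xi^0$. If $v$ lies in a small open ball $\mathcal V$ around $0$ in $L^\infty$, then

$$J(\bar u+v)=\varphi(\xi_v(T)),\qquad\dot\xi_v=V(t,v(t))(\xi_v),\quad\xi_v(0)=0. \tag{3.6}$$

Expand $V(t,z)=\sum_{|\mu|\ge1}z^\mu X_\mu(t)$. We write the linear part as $z\cdot X(t)=\sum_iz_iX_i(t)$, and put $X^{(a)}=\partial_t^aX$.

We shall repeatedly use the chronological expansion. Let $U_\lambda(t)$ be analytic in $(\lambda,\xi)$, uniformly in $t$, with $U_0=0$. If $\dot\eta=U_\lambda(t)(\eta)$ and $\eta(0)=0$, then

$$\phi(\eta(T))=\sum_{\ell\ge0}\int_{0<t_1<\dots<t_\ell<T}\bigl(U_\lambda(t_1)\cdots U_\lambda(t_\ell)\phi\bigr)(0)\,dt_1\cdots dt_\ell \tag{3.7}$$

as Taylor series in $\lambda$. This follows by iterating $\phi(\eta(t))=\phi(0)+\int_0^t(U_\lambda(s)\phi)(\eta(s))\,ds$.

Let $\mathfrak L$ be the Lie algebra generated by all the fields $\partial_t^aX_\mu(t)$, $t\in[0,T]$. Let $\mathcal A_+$ be the span of all nonempty products of these fields, and let $\mathcal A=\mathbb R\oplus\mathcal A_+$. For $A\in\mathcal A$, write $\Lambda(A)=(A\varphi)(0)$.

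**Definition 3.5.** A field $Z\in\mathfrak L$ is *inert* if $\Lambda(AZB)=0$ for all $A,B\in\mathcal A$ such that at least one of them lies in $\mathcal A_+$. It is *null* if, in addition, $\Lambda(Z)=0$.

Directly from the definition,

$$Z\text{ inert and }Y\in\mathfrak L\quad\Longrightarrow\quad[Y,Z]\text{ null}. \tag{3.8}$$

Let $\varphi_{t,v}$ be $\varphi$ composed with the flow of (3.6) from time $t$ to time $T$. Set

$$h_Z(t,v)=(Z\varphi_{t,v})(\xi_v(t)),\qquad\mathcal O=\{\xi_v(T):v\in\mathcal V\}.$$

By Gronwall's inequality, $h_Z(t,\cdot)$ is continuous on $\mathcal V$ in the $L^1$ norm.

**Lemma 3.6.** (i) *An analytic function $\phi$ on $\mathbb B$ vanishes on $\mathcal O$ if and only if $(A\phi)(0)=0$ for all $A\in\mathcal A$.*

(ii) *Let $Z(t)\in\mathfrak L$ be analytic in $(t,\xi)$. If $h_{Z(t)}(t,v)$ is independent of $v\in\mathcal V$ for each $t\in(0,T)$, then every $Z(t)$ is inert. If $h_{Z(t)}(t,v)$ vanishes identically, then every $Z(t)$ is null.*

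*Proof.* (i) Choose times $0<t_1<\dots<t_\ell<T$ and small vectors $z_i$. Let $v=z_i$ on $[t_i,t_i+\varepsilon_i]$ and $v=0$ elsewhere. Then

$$\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_\ell}\,\phi(\xi_v(T))\big|_{\varepsilon=0}=\bigl(V(t_1,z_1)\cdots V(t_\ell,z_\ell)\phi\bigr)(0).$$

If $\phi=0$ on $\mathcal O$, the right side vanishes for ordered times. By analyticity it vanishes for all times. Differentiation in the $t_i$ and $z_i$ gives $(A\phi)(0)=0$.

Conversely, suppose that all these numbers vanish. The function $\lambda\mapsto\phi(\xi_{\lambda v}(T))$ is analytic on $[-1,1]$, and its Taylor series is zero by (3.7).

(ii) Let $\ell\ge1$, and suppose that $t$ differs from every $t_i$ and that exactly $j$ of them precede it. The same derivative of $h_{Z(t)}(t,v)$ is

$$\Lambda\bigl(V(t_1,z_1)\cdots V(t_j,z_j)\,Z(t)\,V(t_{j+1},z_{j+1})\cdots V(t_\ell,z_\ell)\bigr).$$

Argue as in (i), and note that $h_{Z(t)}(t,0)=\Lambda(Z(t))$. ∎

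**Proposition 3.7.** *Let $k$ be an integer with $1\le k\le\kappa$, and let $t\in[0,T]$.*

(i) *The field $X_\mu(t)$ is inert for $|\mu|=2$ and null for $|\mu|\ge3$.*

(ii) *The field $[X_i^{(a)}(t),X_j^{(c)}(t)]$ is inert whenever $a+c\le k-2$.*

*Proof.* (i) Let $x,p$ correspond to $\bar u+v$, where $v\in\mathcal V$. The gradient of $\varphi_{t,v}\circ\Pi_t^{-1}$ at the extended state is $(p(t),1)$. Therefore

$$h_{V(t,z)}(t,v)=H(t,x(t),\bar u(t)+z,p(t))-H(t,x(t),\bar u(t),p(t)).$$

Approximate $v$ in $L^1$ by smooth elements of $\mathcal V$ taking the value $z$ at $t$. Since $\kappa\ge1$, the Hessian in $z$ of the right side equals $G_0(t;\bar u)$, for all $v$ and all small $z$. Compare Taylor coefficients in $z$ and apply Lemma 3.6(ii).

(ii) Let $t\in(0,T)$, and let $v\in\mathcal V$ be smooth and vanish on an interval around $t$. Put $\phi=\varphi_{t,v}$. For $w$ supported in that interval, the chronological expansion at $\xi_v(t)$ gives

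$$\tfrac12\langle J''(\bar u+v)w,w\rangle=\sum_{|\mu|=2}\int w^\mu X_\mu(s)\phi\,ds+\sum_{i,j}\iint_{s<s'}w_i(s)w_j(s')\,X_i(s)X_j(s')\phi\,ds\,ds'.$$

Thus the $(j,i)$ entry of the kernel at $(s',s)$ is $X_i(s)X_j(s')\phi$ for $s<s'$, and $X_j(s')X_i(s)\phi$ for $s>s'$. By Lemma 3.1,

$$G_{c+1}(t;\bar u+v)_{ji}=h_{[X_i(t),X_j^{(c)}(t)]}(t,v).$$

For $c\le k-2$, the left side does not depend on $v$. The controls considered are $L^1$-dense in $\mathcal V$, so Lemma 3.6(ii) proves the case $a=0$. The general case follows by induction from

$$[X_i^{(a+1)},X_j^{(c)}]=\partial_t[X_i^{(a)},X_j^{(c)}]-[X_i^{(a)},X_j^{(c+1)}].\qquad∎$$

### 3.3. Bounds for the third derivative in weak norms

A ball of the norm $\|\cdot\|_{(k)}$ may contain controls whose states are arbitrarily large. We therefore replace (3.6) by a system that stays near the origin and has the same nonquadratic part.

**Theorem 3.8.** *Let $k$ be an integer with $0\le k\le\kappa$. There are $\varepsilon,C>0$ such that $J$ extends holomorphically from the real points of*

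$$\Omega=\{u\in L^\infty(0,T;\mathbb C^m):\|u-\bar u\|_{(k)}<\varepsilon\}$$

*to $\Omega$. For $u\in\Omega$, $v,w\in L^\infty$ and $\beta\in\{2,\infty\}$,*

$$\|J'''(u)[v]\|_{\mathbb L(L^\beta)}\le C\|v\|_{(k)},\qquad\|J'''(u)[v]w\|_\infty\le C\|v\|_{(k)}\|w\|_{(k)}. \tag{3.9}$$

*Proof.* For $k=0$, this follows from the holomorphy noted in Section 2.2. Let $k\ge1$ and $r=\lfloor k/2\rfloor$.

*Step 1: the Goh transformation.* Fix a real $v\in L^\infty$, and put

$$Y=v\cdot X,\qquad W=(-1)^rI^rv\cdot X^{(r)},\qquad S=\sum_{a=0}^{r-1}(-1)^aI^{a+1}v\cdot X^{(a)}.$$

Then $S(0)=0$ and $\dot S=Y-W$. For small $\lambda$, define $\eta$ by $\xi_{\lambda v}(t)=\exp(\lambda S(t))(\eta(t))$. Differentiation gives $\dot\eta=U_\lambda(t)(\eta)$, where

$$U_\lambda=e^{\lambda\operatorname{ad}S}V(t,\lambda v)-\int_0^\lambda e^{s\operatorname{ad}S}(Y-W)\,ds. \tag{3.10}$$

Moreover, $\eta(0)=0$ and $J(\bar u+\lambda v)=(e^{\lambda S(T)}\varphi)(\eta(T))$.

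*Step 2: removal of inert terms.* For power series with coefficients in $\mathfrak L$, write $U\simeq U'$ if $U-U'=\sum_{d\ge2}\lambda^dZ_d$, with $Z_2$ inert and $Z_d$ null for $d\ge3$.

By Proposition 3.7, $V(t,\lambda v)\simeq\lambda Y$ and $[S,Y]$ is inert. By (3.8), both $e^{\lambda\operatorname{ad}S}V(t,\lambda v)$ and $\int_0^\lambda e^{s\operatorname{ad}S}Y\,ds$ are equivalent to $\lambda Y$. Hence

$$U_\lambda\simeq\int_0^\lambda e^{s\operatorname{ad}S}W\,ds.$$

If $k=2r+1$, then $[S,W]$ is inert, because it involves only brackets with $a+c\le2r-1$. Thus $U_\lambda\simeq\lambda W$.

If $k=2r$, write $S=S_*+S'$, where $S_*$ is the term with $a=r-1$. Both $[S',S_*]$ and $[S',W]$ are inert. The difference $Z_d=(\operatorname{ad}S)^dW-(\operatorname{ad}S_*)^dW$ is therefore inert for $d=1$. It is null for $d\ge2$, by induction from

$$Z_{d+1}=[S,Z_d]+[S',(\operatorname{ad}S_*)^dW],$$

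using (3.8) and the Leibniz rule for $\operatorname{ad}S'$.

In both cases, $U_\lambda(t)\simeq\hat V(t,\lambda I^rv(t))$, where

$$\hat V(t,z)=\begin{cases}(-1)^r\,z\cdot X^{(r)}(t),&k=2r+1,\\[1mm] (-1)^r\displaystyle\int_0^1e^{(-1)^{r-1}s\operatorname{ad}(z\cdot X^{(r-1)}(t))}\,z\cdot X^{(r)}(t)\,ds,&k=2r.\end{cases}$$

This field is holomorphic for small complex $(\xi,z)$, uniformly in $t$, and vanishes at $z=0$.

*Step 3: the reduced functional.* For complex $v$, define

$$\Psi(v)=\varphi\bigl(\exp(S(T))(\hat\eta(T))\bigr),\qquad\dot{\hat\eta}=\hat V(t,I^rv(t))(\hat\eta),\quad\hat\eta(0)=0.$$

If $\|v\|_{(k)}$ is small, then $\|\hat\eta\|_\infty\le C\|v\|_{(k)}$. For even $k$, this follows from $|\hat V(t,z)|\le C|z|$. For odd $k$, cut off $X^{(r)}$ outside a complex ball and apply Lemma 2.4 with $P=I^{r+1}v$. The resulting solution stays where the cutoff equals one.

The coefficients of $S(T)$ are also bounded by $\|v\|_{(k)}$. Consequently, for some $\varepsilon>0$, the function $\Psi$ is holomorphic and bounded on $\{\|v\|_{(k)}<4\varepsilon\}$.

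*Step 4: comparison.* For real $v$, expand $J(\bar u+\lambda v)$ and $\Psi(\lambda v)$ by (3.7), with $\phi=e^{\lambda S(T)}\varphi$. A product containing a null factor contributes nothing. A product containing an inert factor contributes only if it has no other factor. By Step 2, the two Taylor series can therefore differ only in the coefficient of $\lambda^2$.

Let $\Psi_{\le2}$ be the Taylor polynomial of degree two of $\Psi$ at $0$. We have shown that

$$\mathcal R(\lambda v)=\Psi(\lambda v)-\Psi_{\le2}(\lambda v)$$

for small $\lambda$. If $\|v\|_{(k)}<4\varepsilon$, both sides are analytic for $\lambda\in[-1,1]$, so equality holds at $\lambda=1$. Together with (3.1), this gives the extension of $J$, and $J'''(\bar u+v)=\Psi'''(v)$.

For $u\in\Omega$, Cauchy's formula on a polydisc now yields

$$|\langle J'''(u)[w_1]w_2,w_3\rangle|\le C\|w_1\|_{(k)}\|w_2\|_{(k)}\|w_3\|_{(k)}.$$

Lemma 2.3(ii) and the duality of $L^1$ and $L^\infty$ give the second bound in (3.9). They also show that $J'''(u)[v]$ maps $L^1$ into $L^\infty$ with norm at most $C\|v\|_{(k)}$, which gives the first. ∎

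## 4. Characterization of problems of infinite index

We show that the first $2n+1$ matrices in (3.2) suffice to determine $\kappa$. Let $\sigma$ be the standard symplectic form on $\mathbb R^{2n}$.

**Lemma 4.1.** *Let $e_1,\dots,e_m:[0,T]\to\mathbb R^{2n}$ be analytic. Suppose that $\sigma(e_i^{(a)}(t),e_j^{(c)}(t))=0$ for all $i,j,t$ and $a+c\le2n-1$. Then $\sigma(e_i(s),e_j(t))=0$ for all $i,j,s,t$.*

*Proof.* The vectors $e_i(t),\dots,e_i^{(n)}(t)$ span an isotropic subspace, so they are linearly dependent. Let $d_i\le n$ be the least integer such that $e_i,\dots,e_i^{(d_i)}$ are dependent for all $t$.

Outside a finite set of times, $e_i^{(d_i)}$ is an analytic linear combination of the lower derivatives. Hence so are all higher derivatives. Choose $t_0$ outside these finite sets for all $i$. By analyticity, the whole curve $e_i$ lies in $\operatorname{span}\{e_i^{(a)}(t_0):a<n\}$. These subspaces are pairwise $\sigma$-orthogonal, and each is isotropic. ∎

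Let $\bar y_v$ be the solution of the first equation in (2.4) along $\bar u$.

**Theorem 4.2.** *The following are equivalent:*

(i) $\kappa>2n$;

(ii) $\kappa=\infty$;

(iii) *there is an analytic function $\Phi$ on $\mathbb R^n$ such that, for all $v\in L^\infty$,*

$$J(\bar u+v)=J(\bar u)+\tfrac12\langle J''(\bar u)v,v\rangle+\Phi(\bar y_v(T)). \tag{4.1}$$

*Moreover, if $m=1$, then $\kappa$ is even or infinite.*

*Proof.* If (iii) holds, then $J''(u)-J''(\bar u)$ is an integral operator with a smooth kernel. Lemma 3.1 gives (ii), which implies (i).

Assume (i). By Proposition 3.7, the brackets $[X_i^{(a)}(t),X_j^{(c)}(t)]$ with $a+c\le2n-1$ are inert. We first show that every $[X_i(s),X_j(t)]$ is inert.

Fix $\xi\in\mathcal O$, and let $\phi_j(t)$ be analytic families of functions on $\mathbb B$ that are independent of $\xi^0$. Form $e_j(t)\in\mathbb R^{2n}$ from the $n$ state components of $X_j(t)$ and those of $\nabla\phi_j(t)$, both at $\xi$. Then, at $\xi$,

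$$\sigma(e_i(s),e_j(t))=X_i(s)\phi_j(t)-X_j(t)\phi_i(s). \tag{4.2}$$

Note that $B\varphi$ is independent of $\xi^0$ for every $B\in\mathcal A_+$.

First take $\phi_j(t)=X_j(t)B\varphi$ with $B\in\mathcal A_+$. The right side of (4.2) is $[X_i(s),X_j(t)]B\varphi$. By inertness and Lemma 3.6(i), its derivatives in $(s,t)$ of order at most $2n-1$ vanish on $s=t$. Lemma 4.1 gives

$$[X_i(s),X_j(t)]B\varphi=0\quad\text{on }\mathcal O,\qquad B\in\mathcal A_+. \tag{4.3}$$

Next take $\phi_j(t)=[X_j(t),Z]\varphi$ with $Z=X_l(\tau)$. Writing $Z_1=X_i(s)$ and $Z_2=X_j(t)$, the right side of (4.2) is

$$(Z_1Z_2Z-Z_1ZZ_2-Z_2Z_1Z+Z_2ZZ_1)\varphi.$$

By (4.3), the first two factors in each product may be interchanged on $\mathcal O$. The expression thus equals $-Z[Z_1,Z_2]\varphi$ there. Its derivatives of order at most $2n-1$ again vanish on $s=t$, so Lemma 4.1 gives

$$X_l(\tau)[X_i(s),X_j(t)]\varphi=0\quad\text{on }\mathcal O. \tag{4.4}$$

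We may differentiate (4.4) in $\tau$. It also holds with $X_\mu$ in place of $X_l$ for $|\mu|\ge2$, since these fields are inert. By Lemma 3.6(i), equations (4.3) and (4.4) show that $[X_i(s),X_j(t)]$ is inert.

It follows that, for $\ell\ge3$, the number $\Lambda(X_{i_1}(t_1)\cdots X_{i_\ell}(t_\ell))$ is unchanged when the factors are permuted. Put $Y_v=\int_0^Tv\cdot X\,dt$. By (3.7) and Proposition 3.7(i),

$$\mathcal R^{(\ell)}(0)(v_1,\dots,v_\ell)=(Y_{v_1}\cdots Y_{v_\ell}\varphi)(0),\qquad\ell\ge3.$$

The state components of $Y_w(0)$ are the image of $\bar y_w(T)$ under an invertible matrix. Since $Y_{v_2}\cdots Y_{v_\ell}\varphi$ is independent of $\xi^0$, this symmetric form vanishes whenever one argument $w$ satisfies $\bar y_w(T)=0$.

For such $w$, the analytic functions $\mathcal R(\lambda(v+w))$ and $\mathcal R(\lambda v)$ of $\lambda\in\mathbb R$ have the same Taylor series. Hence $\mathcal R(v+w)=\mathcal R(v)$. Composing $\mathcal R$ with a linear right inverse of $v\mapsto\bar y_v(T)$, and with a projection onto the range of this map, gives $\Phi$.

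Finally, if $m=1$ and $\kappa$ were odd, the scalar $D_u$ of Lemma 3.4 would be both real and purely imaginary. It would vanish for every $u$, contradicting the definition of $\kappa$. ∎

## 5. Convergence analysis of Newton's method

### 5.1. Newton iteration

For $\tilde u\in L^\infty$, consider the perturbed cost $J(u)-\langle J'(\tilde u),u\rangle$. It has the same second derivative as $J$, and $\tilde u$ is a stationary control. Its Newton map is

$$N_{\tilde u}(u)=u-J''(u)^{-1}\bigl(J'(u)-J'(\tilde u)\bigr).$$

The choice $\tilde u=\bar u$ gives (1.3). We call the step at a real control $u$ *well defined* if $J''(u)$ is coercive on $L^2$. The step is then the unique solution of the linear-quadratic subproblem used in [9].

**Proposition 5.1.** *Let $k$ be an integer with $0\le k\le\kappa$. There are $\delta,C>0$ with the following property. If $\|\tilde u-\bar u\|_\infty\le\delta$ and $e\in L^\infty(0,T;\mathbb C^m)$ satisfies $\|e\|_{(k)}\le\delta$, then $\tilde u+e\in\Omega$, the operator $J''(\tilde u+e)$ is invertible on $L^\infty$, and*

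$$\|N_{\tilde u}(\tilde u+e)-\tilde u\|_\infty\le C\|e\|_{(k)}^2. \tag{5.1}$$

*For real $e$, the step is well defined, with $J''(\tilde u+e)\ge\frac\alpha2\mathrm{Id}$.*

*Proof.* For small $\delta$, the segment from $\bar u$ to $\tilde u+e$ lies in $\Omega$. By (3.9), the operator $J''(\tilde u+e)-J''(\bar u)$ has norm $O(\delta)$ on both $L^2$ and $L^\infty$. This gives coercivity and, by a Neumann series, a uniformly bounded inverse on $L^\infty$. Now apply the second bound in (3.9) to

$$N_{\tilde u}(\tilde u+e)-\tilde u=J''(\tilde u+e)^{-1}\int_0^1s\,J'''(\tilde u+se)[e]e\,ds. \tag{5.2}$$

This proves (5.1). ∎

### 5.2. Local quadratic convergence in negative norms

**Theorem 5.2.** *Let $\theta\in E_\kappa$. There are $\rho,C>0$ such that, whenever $\|\tilde u-\bar u\|_\infty\le\rho$ and $u^0\in L^\infty$ satisfies $\|u^0-\tilde u\|_{-\theta}\le\rho$, all steps $u^{\nu+1}=N_{\tilde u}(u^\nu)$ are well defined and*

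$$\|u^{\nu+1}-\tilde u\|_\infty\le C\|u^\nu-\tilde u\|_{-\theta}^2,\qquad\nu\ge0. \tag{5.3}$$

*The sequence converges quadratically to $\tilde u$ in $\|\cdot\|_{-\theta}$ and in $L^\infty$. The constants do not depend on $\|u^0\|_\infty$.*

*Proof.* Choose an integer $k\le\kappa$ with $\theta\in E_k$. Proposition 5.1 and Lemma 2.3(iii) give (5.3) whenever $\|u^\nu-\tilde u\|_{-\theta}$ is small. Since $\|\cdot\|_{-\theta}\le C\|\cdot\|_\infty$, this error is at least halved at each step if $\rho$ is small enough. ∎

**Remark 5.3.** Let $\kappa<\infty$. By (3.5) and Lemma 2.3(i), the oscillations $w_\omega$ are bounded in $\|\cdot\|_{(\kappa)}$. By (5.1), Newton's method therefore converges from $\bar u+c\,w_\omega$ for some $c>0$ and all $\omega\ge1$. These errors have amplitude of order $\omega^{\kappa/2}$.

If $\kappa\ge1$, every sequence of bounded controls converging weakly to $\bar u$ in $L^1$ eventually lies in the basin of $\bar u$. Indeed, the primitives of the errors tend to zero uniformly and have bounded variations. By Lemma 2.3(i), the errors tend to zero in $\|\cdot\|_{(1)}$.

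### 5.3. Sharpness of the exponent

Let $\kappa<\infty$, and take $\delta$ from Proposition 5.1 with $k=\kappa$.

**Lemma 5.4.** *Let $\|\tilde u-\bar u\|_\infty\le\delta$, and let $(v_j)$ be a real sequence bounded in $\|\cdot\|_{(\kappa)}$. Suppose that, for some $d\ge2$, the coefficient of $\lambda^d$ in $N_{\tilde u}(\tilde u+\lambda v_j)$ does not tend weakly to zero in $L^2$. Then there is a real $\lambda$ such that the steps at $\tilde u+\lambda v_j$ are well defined and a subsequence of $N_{\tilde u}(\tilde u+\lambda v_j)$ converges weakly to a control $u_*\ne\tilde u$.*

*Proof.* Choose $\phi\in L^2$ whose pairing with these coefficients does not tend to zero. By Theorem 3.8 and Proposition 5.1, the functions

$$\lambda\mapsto\langle N_{\tilde u}(\tilde u+\lambda v_j)-\tilde u,\phi\rangle$$

are holomorphic and uniformly bounded on the disc $|\lambda|<\delta/\sup_j\|v_j\|_{(\kappa)}$. If they tended to zero at every real point, Vitali's theorem would force all their Taylor coefficients to tend to zero. Choose a real $\lambda$ at which they do not. By (5.1), we may extract a weakly convergent subsequence with a limit different from $\tilde u$. ∎

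**Theorem 5.5.** *Let $\kappa<\infty$, and let $\tilde u$ be a generic smooth control with $\|\tilde u-\bar u\|_\infty\le\delta$. There are smooth controls $u_j$, at which the Newton step is well defined, such that*

$$\|u_j-\tilde u\|_{-\theta}\to0\quad\text{for every }\theta\notin E_\kappa,$$

*while*

$$\liminf_{j\to\infty}\|N_{\tilde u}(u_j)-\tilde u\|_{-\vartheta}>0\quad\text{for every }\vartheta\ge0.$$

*Proof.* By genericity, there is a smooth $\phi$ for which the Hermitian matrix $\partial_\tau D_{\tilde u+\tau\phi}(t)|_{\tau=0}$ is nonzero at some interior time. We can thus choose $\chi$ and $\zeta$ in (3.3) so that

$$\partial_\tau\Gamma(\tilde u+\tau\phi)|_{\tau=0}\ne0. \tag{5.4}$$

We construct smooth real controls $v_j$ with three properties:

(a) $\sup_j\|v_j\|_{(\kappa)}<\infty$;

(b) $\|v_j\|_{-\theta}\to0$ for every $\theta\notin E_\kappa$;

(c) $\langle\Delta_uv_j,v_j\rangle\to\Gamma(u)$ for every smooth $u$.

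If $\kappa=2r$, take $v_j=w_j$. By (3.5), the path $I^{r+1}v_j$ is $O(1/j)$ and uniformly Lipschitz, and all terminal terms tend to zero. This gives (a) and, by interpolation, (b). Property (c) is (3.4).

If $\kappa=2r+1$, take

$$v_j=j^{-1/2}\sum_{l=1}^jw_{\omega_l},\qquad\omega_l=4^{jl}.$$

By (3.5), the $l$th summand of $I^{r+1}v_j$ is bounded by $Cj^{-1/2}2^{-jl}$, and its derivative by $Cj^{-1/2}2^{jl}$. The terminal terms tend to zero. Placing this summand at level $jl$ in (2.2) proves (a).

For $h>0$, we have $\sum_l\min(2^{-jl},2^{jl}h)\le4h^{1/2}$. Hence $\|I^{r+1}v_j\|_{C^{1/2}}\le Cj^{-1/2}$. This proves (b), including the endpoint $\theta=\kappa/2$.

For $l'<l$, the first estimate in (3.4) gives

$$|\langle\Delta_uw_{\omega_l},w_{\omega_{l'}}\rangle|\le C(\omega_{l'}/\omega_l)^{\kappa/2}\le C2^{-j}.$$

The cross terms thus contribute $O(j2^{-j})$, and the diagonal terms give (c).

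Now let $\gamma_j(\tau)=\langle\Delta_{\tilde u+\tau\phi}v_j,v_j\rangle$. With $e=\tilde u+\tau\phi-\bar u$, the symmetry of $J'''$ gives

$$\gamma_j(\tau)=\int_0^1\langle J'''(\bar u+se)[v_j]v_j,e\rangle\,ds.$$

By (a) and (3.9), these functions are holomorphic and uniformly bounded on a fixed disc. By (c), they converge to $\Gamma(\tilde u+\tau\phi)$ for real $\tau$. Vitali's theorem and (5.4) show that

$$\gamma_j'(0)=\langle J'''(\tilde u)[v_j]v_j,\phi\rangle$$

has a nonzero limit.

By (5.2), the coefficient of $\lambda^2$ in $N_{\tilde u}(\tilde u+\lambda v_j)$ is $\frac12J''(\tilde u)^{-1}J'''(\tilde u)[v_j]v_j$. Its pairing with $J''(\tilde u)\phi$ is $\frac12\gamma_j'(0)$. Lemma 5.4 therefore provides a subsequence $u_j=\tilde u+\lambda v_j$ with $N_{\tilde u}(u_j)\rightharpoonup u_*\ne\tilde u$.

For $q\ge1$, the functions $I^q(N_{\tilde u}(u_j)-\tilde u)$ converge pointwise to $I^q(u_*-\tilde u)\not\equiv0$. This proves the last assertion for $\vartheta>0$, and hence also for $\vartheta=0$. ∎

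**Corollary 5.6.** *For any value of $\kappa$ and any $\theta\ge0$, the following are equivalent:*

(i) $\theta\in E_\kappa$;

(ii) *the conclusion of Theorem 5.2 holds;*

(iii) *for every smooth $\tilde u$ sufficiently close to $\bar u$ in $L^\infty$, the map $N_{\tilde u}$ is continuous at $\tilde u$ in $\|\cdot\|_{-\theta}$.*

*If they hold for one $\theta>n$, then they hold for all $\theta$, and $J$ has the form (4.1).*

*Proof.* Theorem 5.2 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate. Lemma 3.3 and Theorem 5.5 give (iii) ⇒ (i). The last statement follows from Theorem 4.2. ∎

### 5.4. Examples

All examples have $x_0=0$ and $\bar u=0$. We begin with the two test problems of [9, Section 5.3]. They decouple into scalar problems, so we take $m=1$.

**Example 5.7.** Let $\dot x=\sin x+u$ and $J=\frac12\int_0^T(x^2+u^2)\,dt$. Then

$$G_0=1,\qquad G_1=0,\qquad G_2=p\sin x-1,$$

so $\kappa=2$. The convergence in $L^2$ proved in [9] thus improves to

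$$\|u^{\nu+1}\|_\infty\le C\sup_t\Bigl|\int_0^tu^\nu(s)\,ds\Bigr|^2.$$

The zero control is not generic, because $J$ is even. Nevertheless, the exponent $\theta=1$ is sharp without perturbing the cost.

To see this, let $\mathcal Su$ solve $\dot y=y+u$, $y(0)=0$. The quartic part of $J$ is $J_4(u)=-\frac16\langle\mathcal Su,\mathcal S((\mathcal Su)^3)\rangle$. By (5.2), the coefficient of $\lambda^3$ in $N_0(\lambda v)$ is $2J''(0)^{-1}J_4'(v)$.

The function $\varsigma(t)=\cos t+\cos2t$ has mean zero, and its cube has mean $3/4$. For $0\ne\chi\in C_c^\infty(0,T)$, put $v_j=\frac d{dt}(\chi(t)\varsigma(jt))$. Then $\mathcal Sv_j=\chi\,\varsigma(j\,\cdot)+o(1)$ and $\mathcal S^*\mathcal Sv_j=o(1)$ uniformly, so

$$\langle J_4'(v_j),\chi^3\rangle\to-\tfrac18\|\mathcal S(\chi^3)\|_2^2\ne0.$$

The $v_j$ are bounded in $\|\cdot\|_{-1}$ and tend to zero in $\|\cdot\|_{-\theta}$ for $\theta>1$. By Lemma 5.4, $N_0$ is discontinuous at $0$ for every $\theta>1$.

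For the other problem, $\dot x=u$ and $J=\frac12\int_0^T(x^2+\sin^2u)\,dt$, we have $G_0=\cos2u$ and $\kappa=0$. The same argument, with $J_4=-\frac16\int u^4$ and $v_j=\chi\,\varsigma(j\,\cdot)$, gives discontinuity for every $\theta>0$.

**Example 5.8.** Consider the pendulum $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$, with $J=\frac12\int_0^T(|x|^2+u^2)\,dt$. Formula (3.2) gives

$$(G_0,G_1,G_2,G_3,G_4)=(1,\ 0,\ -1,\ 0,\ 1+2\cos x_1+p_2\sin x_1).$$

Thus $\kappa=4$, and Theorem 5.2 applies with $\theta=2$. The convergence ball contains controls that produce arbitrarily large velocities.

For the chain $\dot x_1=u$, $\dot x_{i+1}=x_i$, with $f=\frac12u^2+x_n^3$ and $g=0$, one finds $G_j=0$ for $0<j<2n$ and $G_{2n}=6(-1)^nx_n$. The bound $2n$ in Theorem 4.2 is therefore attained for every $n$.

The next example realizes every positive index. It also shows that the discontinuity can lead Newton's method to a different solution.

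**Example 5.9.** Let $T=1$, $m=3$ and $k\ge1$. Put $c(u)=\int_0^1u_3\,dt$ and $a(u)=\int_0^1u_2\,I^ku_1\,dt$, and define

$$J(u)=\tfrac12\|u\|_2^2+1-\cos c-\tfrac12c^2+\frac{c\,a}{4\pi}.$$

This has the form (1.2), with $k+2$ states. Both $0$ and $\hat u=2\pi\mathbf e_3$ satisfy Assumption 2.2, since $\|a''\|_{\mathbb L(L^2)}\le1$. For smooth $u$, the operator $J''(u)$ equals $\mathrm{Id}+c(u)a''/(4\pi)$ up to a smooth kernel. Hence $\kappa=k$, and every smooth control is generic.

Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=16\pi^2$, and let

$$u_\omega=\omega^{k/2}\chi\,\bigl(\cos\omega t,\ \cos(\omega t-k\pi/2),\ 0\bigr).$$

Then $c(u_\omega)=0$, $a(u_\omega)\to8\pi^2$ and $\|a'(u_\omega)\|_\infty\to0$. It follows that $J''(u_\omega)\to\mathrm{Id}$ in $\mathbb L(L^2)$ and in $\mathbb L(L^\infty)$. Using $\langle a'(u),u\rangle=2a(u)$, we obtain

$$N_0(u_\omega)=\frac{a(u_\omega)}{4\pi}\,J''(u_\omega)^{-1}\mathbf e_3\to\hat u\quad\text{in }L^\infty.$$

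For large $\omega$, Newton's method started at $u_\omega$ therefore converges to $\hat u$, although $\|u_\omega\|_{-\theta}\to0$ for every $\theta>k/2$.

Finally, genericity cannot be dropped from Theorem 5.5.

**Example 5.10.** Let $T=m=1$, $c=\int_0^1u\,dt$ and

$$J(u)=\tfrac12\|u\|_2^2+c^3\int_0^1\phi(u)\,dt,\qquad\phi(z)=e^{-z^2}.$$

Here $G_0=1+c^3\phi''(u)$, so $\kappa=0$. The functions $\phi$, $\phi'$, $\phi''$, $z\phi'$ and $z\phi''$ are bounded. For $|c|\le1$ and $\beta\in\{2,\infty\}$, differentiation gives

$$\|J''(u)-\mathrm{Id}\|_{\mathbb L(L^\beta)}\le C|c|,\qquad\|J''(u)u-J'(u)\|_\infty\le Cc^2.$$

Hence $\|N_0(u)\|_\infty\le Cc^2$ for small $|c|$, and (5.3) holds at the nongeneric control $\tilde u=0$ for every $\theta$. By Lemma 3.3 and Theorem 5.5, an arbitrarily small linear perturbation of the cost destroys this property for all $\theta>0$.
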